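# The Noise of Every Subsampled Matrix Mechanism Is Linear in the Batch Size, up to a Sharp Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the noise required by differentially private stochastic optimisation depends on the Poisson subsampling rate $q$. Räisä, Jälkö and Honkela proved that DP-SGD with fixed $q$ needs asymptotically $q$ times the full-batch noise as the number of iterations $T$ tends to infinity. We prove a non-asymptotic form of this linear law for Gaussian noise with arbitrary correlations across iterations. For every $q$, $T$ and strategy matrix, and for $\delta\le 1/2$, the error of the law is at most $\sqrt{\ln(1/\delta)/2}+\sqrt{\epsilon/2}+4$ times the sensitivity of one participation. The matrix may have negative entries, and the gradients may be chosen adaptively. The first term is optimal, including its constant. We also give a necessary and sufficient condition for the limiting law, and find the exact order of convergence for nonnegative matrices. For DP-SGD, the relative error is $O(1/(q^2T))$ uniformly in $q$ and $T$.

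## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) protects training data by adding Gaussian noise to clipped minibatch gradients (Abadi et al., 2016). Random minibatches amplify privacy, so a smaller subsampling rate $q$ allows a smaller noise scale $\sigma$. They also shrink the signal by a factor of $q$. Comparing batch sizes therefore means comparing values of the *effective noise* $\sigma/q$.

Let $\sigma(q,T)$ be the smallest noise scale that makes $T$ iterations $(\epsilon,\delta)$-DP. The main result of Räisä et al. (2024, Corollary 5.4) is that, for fixed $q$,

$$\lim_{T\to\infty}\frac{\sigma(q,T)}{q\,\sigma(1,T)}=1. \tag{1}$$

This result has no error bound and does not allow $q$ to decrease with $T$. It also requires independent noise. That excludes *matrix mechanisms*, which correlate the noise through a strategy matrix $C$ and often outperform DP-SGD (Denisov et al., 2022; Choquette-Choo et al., 2023). Under subsampling, their privacy loss is not a sum of independent terms. When $C$ has negative entries, the usual description of the worst-case gradients does not apply either.

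We remove all three restrictions. Write $\sigma(q,C)$ for the optimal noise scale, $\Delta$ for the largest column norm of $C$, and $S$ for the full-batch sensitivity. Our contributions are as follows.

1. In Section 5, we prove that for all $q$, $C$, $\epsilon\ge0$ and $0<\delta\le1/2$,
$$-1.3\;\le\;\frac{\sigma(q,C)-q\,\sigma(1,C)}{\Delta}\;\le\;\sqrt{\tfrac12\ln\tfrac1\delta}+\sqrt{\tfrac\epsilon2}+4. \tag{2}$$
The analogue of (1) thus holds whenever $qS/\Delta\to\infty$.
2. In Section 5.1, we show that the leading term of the upper bound is attained. We also show that, for fixed $q<1$ above a small explicit threshold, the limiting law holds if and only if $\Delta/S\to0$.
3. In Section 6, we find the exact order of convergence for nonnegative $C$. For DP-SGD, the variances $\sigma(q,T)^2$ and $q^2\sigma(1,T)^2$ differ by at most a constant that depends only on $(\epsilon,\delta)$.

### 1.1 Related Work

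Räisä et al. (2024) also studied a single iteration, and Kalinin (2024) proved their conjecture for that case. Central limit theorems describe DP-SGD at fixed $\sigma$ when $q\sqrt T$ converges (Bu et al., 2020; Dong et al., 2022). Rényi DP gives bounds for finite $T$ (Mironov et al., 2019), but the conversion to $(\epsilon,\delta)$-DP is not tight. All of these results concern independent noise.

Choquette-Choo et al. (2024) give a numerical accountant for subsampled matrix mechanisms with nonnegative $C$, which approaches a lower bound as $\epsilon\to0$. Later accountants treat structured sampling schemes (Choquette-Choo et al., 2025; Dong and Ganesh, 2026; Schuchardt and Kalinin, 2026; McKenna and Ganesh, 2026). The calculation closest to ours is by Dong and Ganesh (2026, Section 4.1). They expand the privacy loss of a fixed nonnegative banded matrix as $\sigma\to\infty$, and observe that the leading term depends only on the expected participation vector. Our result keeps the privacy target fixed, is uniform over all matrices, and has an explicit error.

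The tools in our proof are known. We differentiate in the subsampling rate with Russo's formula (Russo, 1981) and integrate on the Gaussian quantile scale, as in work on sharp thresholds (Tillich and Zémor, 2000). We bound the derivative using Pietsch factorisation and the drift of Föllmer (1985), whose use in Gaussian inequalities was developed by Lehec (2013) and Eldan (2015), among others.

## 2 Background

This section fixes the privacy target, defines the mechanism, and states a matrix inequality that we need. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Norms and inner products of matrices are Frobenius.

### 2.1 Differential Privacy

**Definition 2.1.** Distributions $P,Q$ are $(\epsilon,\delta)$-*indistinguishable* if $P(A)\le e^\epsilon Q(A)+\delta$ and $Q(A)\le e^\epsilon P(A)+\delta$ for all measurable $A$. A mechanism is $(\epsilon,\delta)$-DP if adding or removing one record always gives $(\epsilon,\delta)$-indistinguishable output distributions.

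Throughout, $\epsilon\ge0$ and $\delta\in(0,1)$.

**Lemma 2.2** (Balle and Wang, 2018). *There is a unique $\mu>0$ such that, with $z=\epsilon/\mu-\mu/2$,*

$$\Phi(-z)=e^\epsilon\Phi(-z-\mu)+\delta. \tag{3}$$

*The distributions $\mathcal N(x,1)$ and $\mathcal N(0,1)$ are $(\epsilon,\delta)$-indistinguishable if and only if $|x|\le\mu$.*

We keep this meaning of $\mu$ and $z$ throughout. Some converse results assume $z>0$, which holds for every $\epsilon>0$ once $\delta$ is small enough. At $(\epsilon,\delta)=(1,10^{-5})$, we have $\mu\approx0.268$ and $z\approx3.60$.

### 2.2 Differentially Private SGD with Correlated Noise

A *strategy* is an invertible lower-triangular matrix $C\in\mathbb R^{T\times T}$. Let $Z\in\mathbb R^{T\times d}$ have independent standard normal entries, and denote its rows by $Z_t$.

**Definition 2.3.** At iteration $t$, the *subsampled matrix mechanism* puts each record into a batch $\mathcal B_t$ independently with probability $q\in(0,1]$, and releases

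$$\tilde G_t=\sum_{i\in\mathcal B_t}g_{t,i}+\sigma(C^{-1}Z)_t.$$

The clipped gradient $g_{t,i}\in\mathbb R^d$ is a measurable function of record $i$ and of $\tilde G_{<t}$, with $\|g_{t,i}\|\le1$.

Set $\Gamma=C^\top C$. The noise has covariance $\sigma^2\Gamma^{-1}$ across iterations. By Cholesky factorisation, every positive definite covariance has this form. DP-SGD is the case $C=I_T$.

The sensitivities for one participation and for the full batch are

$$\Delta=\max_s\|Ce_s\|,\qquad S=\max\{\|Cg\|:\ g\in\mathbb R^{T\times d},\ \|g_s\|\le1\text{ for all }s\}.$$

Choosing rows with random signs shows that $S\ge\|C\|\ge\Delta$. If $C$ is entrywise nonnegative, then $S=\|C\mathbf 1\|$.

### 2.3 Pietsch Factorisation

**Lemma 2.4** (see Tropp, 2009). *For every real matrix $C$ with $T$ columns, there are $\lambda_1,\dots,\lambda_T\ge0$ such that*

$$C^\top C\preceq\operatorname{diag}(\lambda),\qquad \sum_s\lambda_s\le\frac\pi2\max_{\|x\|_\infty\le1}\|Cx\|^2.$$

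In particular, $\sum_s\lambda_s\le\frac\pi2S^2$ in every dimension $d$.

## 3 Accounting Along the Subsampling Rate

Fix $d\ge1$. We call $\sigma>0$ *admissible* if the mechanism is $(\epsilon,\delta)$-DP for all gradient functions. Let $\sigma(q,C)$ be the infimum of the admissible values, so that $\sigma(q,I_T)=\sigma(q,T)$. We first reduce admissibility to a statement about one record.

A *gradient rule* is a sequence of measurable maps $g_s$ from $\mathbb R^{(s-1)\times d}$ to the unit ball of $\mathbb R^d$. For $b\in\{0,1\}^T$, let $P_b$ be the law of

$$Y=Z+\sum_s b_sc_s,\qquad c_s=\sigma^{-1}(Ce_s)\,g_s(Y_{<s})^\top. \tag{4}$$

The first $s-1$ rows of $c_s$ vanish, so (4) defines $Y$ row by row. Moreover, $c_s$ is a function of $(b,Z_{<s})$. From now on, $b$ has independent $\mathrm{Bernoulli}(p)$ entries and is independent of $Z$. We write $Q_p$ for the resulting law of $Y$.

**Lemma 3.1.** *A scale $\sigma$ is admissible if and only if $Q_0$ and $Q_q$ are $(\epsilon,\delta)$-indistinguishable for every gradient rule.*

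*Proof.* Take two neighbouring datasets. The sampling decisions for their common records have the same law under both, so it suffices to prove privacy conditionally on these decisions. The contribution $H_t$ of the common records is then a function of $\tilde G_{<t}$.

Set $Y=\sigma^{-1}C(\tilde G-H)$. Since $C$ is triangular and invertible, $Y_{\le t}$ and $\tilde G_{\le t}$ determine each other. Thus $Y$ has law $Q_q$ with the extra record and $Q_0$ without it, for some gradient rule. Conversely, every rule arises in this way, with zero gradients for the common records. ∎

The next lemma recovers the known full-batch calibration (Denisov et al., 2022; Choquette-Choo et al., 2023). It spends any unused sensitivity on one extra observation, an idea familiar from fully adaptive Gaussian composition (cf. Smith and Thakurta, 2022).

**Lemma 3.2.** *Let $m=\sum_sc_s$, and let $Z'\sim\mathcal N(0,1)$ be independent of $(b,Z)$. Then*

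$$W:=\langle m,Z\rangle+\big(S^2/\sigma^2-\|m\|^2\big)^{1/2}Z'\sim\mathcal N(0,S^2/\sigma^2).$$

*Consequently, $\sigma(1,C)=S/\mu$.*

*Proof.* We have $\|m\|\le S/\sigma$, and row $t$ of $m$ is a function of $(b,Z_{<t})$. Integrating out $Z',Z_T,\dots,Z_1$ in this order gives $\mathbb E\exp(rW-r^2S^2/(2\sigma^2))=1$ for all real $r$. This identifies the law of $W$.

Now append to $Y$ a normal observation with unit variance. Let its mean be $0$ under $Q_0$ and $(S^2/\sigma^2-\|m\|^2)^{1/2}$ under $Q_1$. Under $Q_0$, the log-likelihood ratio of the extended pair is $W-S^2/(2\sigma^2)$. It has the same law as for the pair $\mathcal N(S/\sigma,1)$, $\mathcal N(0,1)$. Hence every $\sigma\ge S/\mu$ is admissible. A constant rule attaining $S$ shows that no smaller value is. ∎

To compare $Q_0$ with $Q_q$, we move $p$ continuously from $0$ to $q$. Define

$$\eta_s=1-2b_s,\qquad M_s=\exp\big(\eta_s\langle c_s,Z\rangle-\tfrac12\|c_s\|^2\big),\qquad X=\sum_s\eta_s(M_s-1). \tag{5}$$

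**Lemma 3.3.** *For every measurable $A$, we have $\frac{d}{dp}Q_p(A)=\mathbb E[1_A(Y)X]$. In particular, $\mathbb EX=0$.*

*Proof.* The vector $b+\eta_se_s$ is $b$ with bit $s$ flipped. Differentiating the product measure gives Russo's formula,

$$\frac{d}{dp}Q_p(A)=\sum_s\mathbb E\big[\eta_s\big(P_{b+\eta_se_s}(A)-P_b(A)\big)\big].$$

By the chain rule, $P_b$ has density $(2\pi)^{-Td/2}\exp(-\frac12\|y-\sum_sb_sc_s(y)\|^2)$. Therefore $(dP_{b+\eta_se_s}/dP_b)(Y)=M_s$. ∎

The following criterion turns a bound on this derivative into a privacy guarantee, with no loss in $\epsilon$ or $\delta$.

**Lemma 3.4.** *Let $R=|\Phi^{-1}(\delta)|+\mu$. Suppose that*

$$\mathbb E[1_A(Y)X]\le\frac\mu q\,\phi(\theta)$$

*whenever $p\in[0,q]$ and $Q_p(A)=\Phi(\theta)$ with $|\theta|\le R$. Then $Q_0$ and $Q_q$ are $(\epsilon,\delta)$-indistinguishable.*

*Proof.* All $Q_p$ have positive densities, so we may assume $0<Q_p(A)<1$ for all $p$. Set $\theta(p)=\Phi^{-1}(Q_p(A))$. Applying the hypothesis to $A$ and its complement gives $|\theta'(p)|\le\mu/q$ whenever $|\theta(p)|\le R$. Hence $\theta(p)$, clipped to $[-R,R]$, changes by at most $\mu$ over $[0,q]$.

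Suppose that $\Phi(\beta)>e^\epsilon\Phi(\alpha)+\delta$, where $\alpha,\beta$ are $\theta(0),\theta(q)$ in some order. Lemma 2.2 gives $\Phi(\alpha+\mu)\le e^\epsilon\Phi(\alpha)+\delta$, so $\beta-\alpha>\mu$. Also $\Phi(\beta)>\delta$ and $\Phi(\alpha)<1-\delta$, so $\beta>\mu-R$ and $\alpha<R-\mu$. The clipped values therefore differ by

$$\min\{\beta-\alpha,\ \beta+R,\ R-\alpha,\ 2R\}>\mu,$$

a contradiction. ∎

## 4 Noise Decomposition with Correlated Noise

The variance decomposition of Räisä et al. (2024) extends to matrix mechanisms. Hold the gradients fixed and consider coordinate $j$ of the unbiased estimates $\tilde G_t/q$. Their covariance across iterations is

$$\underbrace{\frac{1-q}{q}\operatorname{diag}\Big(\sum_i g_{t,i,j}^2\Big)_{t\le T}}_{\text{subsampling}}+\underbrace{\Big(\frac{\sigma(q,C)}{q}\Big)^2\,\Gamma^{-1}}_{\text{effective noise}}. \tag{6}$$

The first term decreases with $q$. The second depends on $q$ only through the scalar $\sigma(q,C)/q$, which we estimate next.

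## 5 Subsampled Matrix Mechanism with an Arbitrary Strategy

To first order in $1/\sigma$, the variable $X$ equals $\langle m,Z\rangle$. This term alone would give exactly the linear law. Our main estimate shows that all the higher-order terms together cost only an additive amount of noise.

**Theorem 5.1.** *Let $R\ge0$, $K=R/2+13/4$ and $\sigma>K\Delta$. Let $f=f(b,Z)\in[0,1]$ satisfy $\mathbb Ef=\Phi(\theta)$ with $|\theta|\le R$. Then, for every gradient rule and every $p$,*

$$|\mathbb E[fX]|\le\frac{S}{\sigma-K\Delta}\,\phi(\theta).$$

*Proof.* We tilt the law of $(b,Z)$ by $f$ and write the tilted $Z$ as a standard Gaussian matrix plus a displacement. The norm of the displacement is controlled by $\mathbb Ef$ alone, which is why $T$ does not appear in the bound. The full argument is in Appendix A.2. ∎

For the lower bound, one test suffices. Let $g^*$ attain the maximum defining $S$, and set

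$$v=Cg^*/S,\qquad \omega_s=\langle(Ce_s)g_s^{*\top},v\rangle,\qquad \Omega=\sum_s\omega_s^2.$$

Strict convexity gives $\|g_s^*\|=1$. Flipping the sign of $g^*_s$ changes $\|Cg^*\|^2$ by $4\|Ce_s\|^2-4S\omega_s$, and this change cannot be positive. Hence

$$\sum_s\omega_s=S,\qquad \frac{\|Ce_s\|^2}{S}\le\omega_s\le\Delta,\qquad \max\Big\{\frac{\Delta^4}{S^2},\frac{S^2}{T}\Big\}\le\Omega\le S\Delta. \tag{7}$$

**Lemma 5.2.** *Let $\sigma$ be admissible, and let $V=\sigma^{-1}\sum_s\omega_sb_s$ with $p=q$. Then*

$$\mathbb E\,\Phi(V-\mu-z)\le\Phi(-z), \tag{8}$$

*and $\sigma\ge qS/\mu-K_-\Omega/S$, where $K_-=\phi(z)/\Phi(z)$.*

*Proof.* Use the constant rule $g^*$ and the event $\{\langle Y,v\rangle>z+\mu\}$. Its probability is $\Phi(-z-\mu)$ under $Q_0$ and $\mathbb E\Phi(V-\mu-z)$ under $Q_q$. Together with (3), this gives (8).

Equivalently, $\Phi(z)\le\mathbb E\Phi(z+\mu-V)$. Since $\Phi$ is log-concave, $\Phi(z+x)\le\Phi(z)e^{K_-x}$ for all $x$. Thus

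$$1\le e^{K_-\mu}\,\mathbb Ee^{-K_-V}\le\exp\Big(K_-\mu-q\sum_s\big(1-e^{-K_-\omega_s/\sigma}\big)\Big).$$

Now apply $1-e^{-x}\ge x/(1+x)$, followed by Jensen's inequality with weights $\omega_s/S$:

$$\mu\ge q\sum_s\frac{\omega_s}{\sigma+K_-\omega_s}\ge\frac{qS}{\sigma+K_-\Omega/S}.\qquad∎$$

By continuity, (8) also holds at $\sigma=\sigma(q,C)$ when this value is positive. We can now prove the main result.

**Theorem 5.3.** *For all $\epsilon\ge0$, $\delta\in(0,1)$, $q\in(0,1]$, $T,d\ge1$ and every strategy $C$,*

$$-K_-\Delta\le\sigma(q,C)-q\,\sigma(1,C)\le K_+\Delta,$$

*where*

$$K_-=\frac{\phi(z)}{\Phi(z)},\qquad K_+=\frac{|\Phi^{-1}(\delta)|+\mu}{2}+\frac{13}{4}.$$

*In particular, (2) holds for $\delta\le1/2$.*

*Proof.* Recall that $\sigma(1,C)=S/\mu$. The lower bound follows from Lemma 5.2 and $\Omega\le S\Delta$.

For the upper bound, take $\sigma=qS/\mu+K_+\Delta$. Then $S/(\sigma-K_+\Delta)=\mu/q$, so Theorem 5.1 verifies the hypothesis of Lemma 3.4 for every gradient rule. By Lemma 3.1, $\sigma$ is admissible.

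It remains to simplify the constants for $\delta\le1/2$. We have $z+\mu=\sqrt{z^2+2\epsilon}$, and so $e^\epsilon\phi(z+\mu)=\phi(z)$. Since $\Phi(-x)/\phi(x)$ is decreasing, $e^\epsilon\Phi(-z-\mu)\le\Phi(-|z|)$. If $z<0$, then (3) gives $\delta\ge1-2\Phi(z)$. In all cases, therefore, $z\ge\Phi^{-1}(1/4)>-0.675$. This implies $K_-<1.3$ and $\mu\le\sqrt{2\epsilon}+1.35$. Finally, $|\Phi^{-1}(\delta)|\le\sqrt{2\ln(1/\delta)}$. ∎

At $(\epsilon,\delta)=(1,10^{-5})$, the constants satisfy $K_-<0.001$ and $K_+<5.6$.

**Corollary 5.4.** *Fix $(\epsilon,\delta)$. Along any sequence of rates, strategies and dimensions with $qS/\Delta\to\infty$,*

$$\frac{\sigma(q,C)}{q\,\sigma(1,C)}=1+O\Big(\frac{\Delta}{qS}\Big)\to1.$$

*Proof.* Divide the bounds of Theorem 5.3 by $qS/\mu$. ∎

If the columns of $C$ have equal norms, then $S\ge\sqrt T\Delta$, so $q\sqrt T\to\infty$ suffices. The limit (1) is the case of $C=I_T$ and fixed $q$.

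Correlations can make the law hold at much smaller rates. The square-root strategy (Fichtenberger et al., 2023) is Toeplitz with coefficients $4^{-j}\binom{2j}{j}\asymp(j+1)^{-1/2}$. It has $\Delta\asymp\sqrt{\ln T}$ and $S\asymp T$. The law then holds once the number of epochs $qT$ grows faster than $\sqrt{\ln T}$.

### 5.1 Sharpness

Fluctuations in a record's participation require extra noise. The next lemma bounds this cost from below.

**Lemma 5.5.** *Fix $(\epsilon,\delta)$. Along any sequence with $qS/\Delta\to\infty$,*

$$\sigma(q,C)-q\,\sigma(1,C)\ge(1-q)\Big(\frac z2-o(1)\Big)\frac\Omega S.$$

*Proof.* Take $\sigma=\sigma(q,C)$ in (8). By Corollary 5.4, $\nu:=\mathbb EV=qS/\sigma\to\mu$ and $\Delta/\sigma\to0$. Also,

$$w:=\operatorname{Var}V=q(1-q)\Omega/\sigma^2\le\nu\Delta/\sigma\to0.$$

The summands of $V$ are independent and lie in $[0,\Delta/\sigma]$, so $\mathbb E(V-\nu)^4\le3w^2+w\Delta^2/\sigma^2$. Cauchy–Schwarz then gives $\mathbb E|V-\nu|^3=o(w)$. Since $\Phi'''$ is bounded and $\Phi''(-z)=z\phi(z)$, Taylor's theorem turns (8) into

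$$\Phi(-z)-\Phi(\nu-\mu-z)\ge\tfrac w2\big(z\phi(z)-o(1)\big).$$

The left side is $(\mu-\nu)(\phi(z)+o(1))$, so $\mu-\nu\ge w(z/2-o(1))$. Multiply by $\sigma/\mu$ and use $\sigma w/\mu=(\nu/\mu)(1-q)\Omega/S$. ∎

**Theorem 5.6.** *For fixed $\epsilon>0$, as $\delta\to0$,*

$$\sup_{q,T,C}\frac{\sigma(q,C)-q\,\sigma(1,C)}{\Delta}\ge\sqrt{\tfrac12\ln\tfrac1\delta}-o(1).$$

*By (2), the supremum is therefore $\sqrt{\frac12\ln\frac1\delta}+O(1)$.*

*Proof.* Take $\delta$ small enough that $z>0$. Let row $t<T$ of $C$ be $e_t^\top/T$, and let the last row be $\mathbf 1^\top$. Then $\Delta\to1$ and $S\ge T$, and (7) gives $\Omega/S\ge1$. Apply Lemma 5.5 with $T\to\infty$, and then let $q\to0$. The supremum is thus at least $z/2$.

As $\delta\to0$, we have $\mu\to0$ and $z\sim\epsilon/\mu$. The Mills ratio $r(x)=\Phi(-x)/\phi(x)$ satisfies $r'(x)\sim-x^{-2}$. Hence

$$\delta=\phi(z)\big(r(z)-r(z+\mu)\big)\sim\epsilon\phi(z)/z^3,$$

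which gives $z=\sqrt{2\ln(1/\delta)}-o(1)$. ∎

The condition in Corollary 5.4 is also necessary at a fixed rate, unless that rate is very small.

**Theorem 5.7.** *Suppose that $z>0$, and let $q_0=\mu\phi(z)/(\frac12-\Phi(-z))$. Fix $q\in[q_0,1)$. Along any sequence of strategies,*

$$\frac{\sigma(q,C)}{q\,\sigma(1,C)}\to1\quad\text{if and only if}\quad\frac\Delta S\to0.$$

*Proof.* Sufficiency is Corollary 5.4. For necessity, suppose that the ratio tends to $1$, and take $\sigma=\sigma(q,C)$. Then $0\le V\le S/\sigma\to\mu/q$ and $\mathbb EV\to\mu$. Every subsequential limit in law $V_\infty$ lies in $[0,\mu/q]$, has mean $\mu$, and satisfies (8).

For $x\in[0,\mu/q]$ with $x\ne\mu$,

$$\Phi(x-\mu-z)>\Phi(-z)+\phi(z)(x-\mu).$$

When $x\le\mu+z$, this follows from the strict convexity of $\Phi$ on $(-\infty,0]$. Otherwise the left side exceeds $1/2$, while the right side is at most $1/2$ because $q\ge q_0$.

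Taking expectations forces $V_\infty=\mu$ almost surely. Therefore $\operatorname{Var}V\to0$, which gives $\Omega/S^2\to0$. By (7), $\Delta/S\to0$. ∎

At $(\epsilon,\delta)=(1,10^{-5})$, the threshold is $q_0<4\cdot10^{-4}$.

## 6 Subsampled Matrix Mechanism with a Nonnegative Strategy

Theorem 5.3 is sharp over all strategies, but an individual strategy can have a smaller error. We now refine the bound for entrywise nonnegative $C$, where the worst gradient rule is known.

**Lemma 6.1** (special case of Choquette-Choo et al., 2024, Lemma 4.5). *Let $C$ be nonnegative. If $Q_0$ and $Q_q$ are $(\epsilon,\delta)$-indistinguishable for $d=1$ and $g_s\equiv1$, then they are so for every dimension and every gradient rule.*

For such $C$, we take all rows of $g^*$ to be equal. Then $\omega=\Gamma\mathbf 1/S$ and $S^2=\mathbf 1^\top\Gamma\mathbf 1$.

**Theorem 6.2.** *There is a constant $K_*$, depending only on $(\epsilon,\delta)$, such that for every nonnegative strategy and every $q$ with $q\,\sigma(1,C)\ge\Delta$,*

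$$\big|\sigma(q,C)^2-q^2\sigma(1,C)^2\big|\le K_*\,\frac{\|\Gamma\|^2+q\|\Gamma\mathbf 1\|^2}{\mathbf 1^\top\Gamma\mathbf 1}.$$

*Proof.* We use Lemma 3.4 again. Averaging over the component of $Z$ along $v$ smooths the bound on $\mathbb E[fX]$, so the remaining fluctuations enter only through their variances. Appendix A.3 gives the details. ∎

**Corollary 6.3.** *Fix $(\epsilon,\delta)$.*

1. *For DP-SGD, uniformly over all $q\in(0,1]$ and $T\ge1$,*
$$\sigma(q,T)^2=q^2\sigma(1,T)^2+O(1),\qquad \frac{\sigma(q,T)}{q\,\sigma(1,T)}=1+O\Big(\frac1{q^2T}\Big).$$
2. *If $z>0$ and $q<1$ is fixed, then along any sequence of nonnegative strategies with $\Delta/S\to0$,*
$$\frac{\sigma(q,C)}{q\,\sigma(1,C)}-1=\Theta\Big(\frac{\|\Gamma\mathbf 1\|^2}{(\mathbf 1^\top\Gamma\mathbf 1)^2}\Big).$$
*In particular, the error in (1) has order exactly $1/T$.*

*Proof.* For $C=I_T$, the fraction in Theorem 6.2 equals $1+q$. This proves the variance bound when $q\sigma(1,T)\ge1$. Otherwise, both variances are at most $(1+K_+)^2$ by Theorem 5.3. The ratio bound follows from $\sigma(1,T)^2=T/\mu^2$ and $|x-1|\le|x^2-1|$ for $x\ge0$.

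In the second claim, the stated order is $\Omega/S^2$. Lemma 5.5 gives the lower bound. Theorem 6.2 gives the upper bound, because $\|\Gamma\|\le\|\Gamma\mathbf 1\|$ for nonnegative $\Gamma$. ∎

**Limitations.** Our results concern Poisson subsampling with add/remove neighbours. We have not shown that the term $\sqrt{\epsilon/2}$ in (2) is necessary, and we have not optimised the constant $4$ or computed $K_*$. When $q\sigma(1,C)$ is small compared with $K_+\Delta$, the additive term dominates our upper bound, and numerical accounting can be much more accurate.

## 7 Discussion

The lower bound limits what subsampling and correlated noise can achieve together. For nonnegative $C$, let $\Lambda=\operatorname{diag}(\Gamma\mathbf 1)$. The matrix $\Lambda-\Gamma$ is a graph Laplacian, so $\Gamma^{-1}\succeq\Lambda^{-1}$. The diagonal strategy $\Lambda^{1/2}$ has the same value of $S$ as $C$. Full-batch training with independent noise of covariance $\Sigma_0=\sigma(1,C)^2\Lambda^{-1}$ is therefore $(\epsilon,\delta)$-DP. By Theorem 5.3, the effective noise in (6) satisfies

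$$\Big(\frac{\sigma(q,C)}q\Big)^2\Gamma^{-1}\succeq\Big(1-\frac{K_-\Delta}{q\,\sigma(1,C)}\Big)_+^2\,\Sigma_0.$$

At $(\epsilon,\delta)=(1,10^{-5})$, the scalar factor exceeds $0.998$ whenever $q\sigma(1,C)\ge\Delta$. Up to this factor, one full-batch mechanism with independent noise is at least as accurate on every linear combination of the gradients.

## 8 Conclusion

The optimal noise of every Poisson subsampled matrix mechanism is linear in the subsampling rate, up to an additive error. Measured in units of the single-participation sensitivity, this error is bounded in terms of the privacy parameters alone, and its worst-case growth in $1/\delta$ is determined up to an additive constant. Once $qS/\Delta$ is large, changing the batch size has little effect on the effective noise, while larger batches still reduce the subsampling variance. The explanation of large batches given by Räisä et al. (2024) therefore applies to finite training runs and to arbitrary Gaussian correlations. It remains open whether the refined rate of Section 6 extends to strategies with negative entries.

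## A Missing Proofs

### A.1 Useful Lemmas

The first lemma is Föllmer's coupling, together with a bound on its displacement. The results of stochastic calculus that it uses are in Karatzas and Shreve (1991, Chapter 3).

**Lemma A.1.** *Let $f=f(b,Z)\le1$ be bounded below by a positive constant, with $F=\mathbb Ef<1$. Set $L=\ln(1/F)$. There is a probability space with a filtration $(\mathcal F_r)$ and variables $b,Z,\tilde Z,\tau$ such that:*

1. *The law of $(b,Z)$ is its original law reweighted by $f/F$.*
2. *For each $s$, the pair $(b,Z_{<s})$ is $\mathcal F_s$-measurable, and $(\tilde Z_s,\dots,\tilde Z_T)$ is standard Gaussian and independent of $\mathcal F_s$.*
3. *We have $\|Z-\tilde Z\|^2\le\tau$, where $\tau$ has mean $2L$ and density*
$$\frac{L}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(L-t/2)^2}{2t}\Big),\qquad t>0.$$

*Proof.* Let $B$ be a $d$-dimensional Brownian motion on $[0,T+1]$, with filtration $(\mathcal F_r)$. Realise $b$ as a function of $B_1$, and set $Z_s=B_{s+1}-B_s$. The martingale $f_r=\mathbb E[f\mid\mathcal F_r]$ is bounded away from zero. By martingale representation, $df_r=f_r\langle u_r,dB_r\rangle$ for a square-integrable predictable process $u$.

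Reweight the probability measure by $f/F$. By Girsanov's theorem, $\tilde B_r=B_r-\int_0^ru_t\,dt$ is now an $(\mathcal F_r)$-Brownian motion. Setting $\tilde Z_s=\tilde B_{s+1}-\tilde B_s$ gives the first two claims.

Let $E_r=\int_0^r\|u_t\|^2dt$. Itô's formula and $f_r\le1$ give

$$\int_0^r\langle u_t,d\tilde B_t\rangle+\tfrac12E_r=\ln(f_r/F)\le L.$$

By the Dambis–Dubins–Schwarz theorem, the stochastic integral equals $\beta_{E_r}$ for a standard Brownian motion $\beta$ on an extension of the space. Hence $\beta_t+t/2\le L$ for all $t\le E_{T+1}$. This means that

$$E_{T+1}\le\tau:=\inf\{t:\beta_t+t/2>L\}.$$

This first passage time has the stated inverse Gaussian law. Finally, Cauchy–Schwarz on each unit interval gives $\|Z-\tilde Z\|^2\le E_{T+1}$. ∎

We write $\tilde{\mathbb E}$ for expectation on this space.

**Lemma A.2.** *Let $\rho=\sqrt\tau$, $y=\sqrt{2L}$ and $\kappa=(y^2/4+4/3)^{1/2}$. For $0<a<1/\kappa$,*

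$$\tilde{\mathbb E}(e^{a\rho}-1-a\rho)\le\frac{a^2y^2/2}{1-a\kappa},\qquad \big(\tilde{\mathbb E}(e^{a\rho}-1)^2\big)^{1/2}\le\frac{ay}{1-a\kappa}.$$

*Proof.* Let $n_k=\tilde{\mathbb E}\rho^k$, so that $n_2=y^2$. The density of $\tau$ is proportional to $t^{-3/2}e^{-t/8-y^4/(8t)}$. Integrating the derivative of $t^{(k-1)/2}e^{-t/8-y^4/(8t)}$ over $(0,\infty)$ gives

$$n_{k+2}=4(k-1)n_k+y^4n_{k-2}.$$

For $k\ge2$, Jensen's inequality gives $n_2n_{k-2}\le n_k$. Therefore

$$n_{k+2}\le(y^2+4k-4)\,n_k. \tag{9}$$

The first quantity to be bounded is $\sum_{k\ge2}a^kn_k/k!$. By (9) and $n_{k+1}^2\le n_kn_{k+2}$, consecutive terms have ratio at most

$$a\,\frac{\sqrt{y^2+4k-4}}{k+1}\le a\sqrt{\frac{y^2}9+\frac12}\le a\kappa.$$

By Minkowski's inequality, the second quantity is at most $\sum_{k\ge1}a^k\sqrt{n_{2k}}/k!$. By (9), consecutive terms here have ratio at most

$$a\,\frac{\sqrt{y^2+8k-4}}{k+1}\le a\kappa,$$

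since $3(8k-4)\le4(k+1)^2$. Summing the two geometric series proves the lemma. ∎

### A.2 Proof of Theorem 5.1

Dividing $C$ and $\sigma$ by $\Delta$ changes neither side of the claim. We may thus take $\Delta=1$, and we write $a=1/\sigma<1/K$.

Since $\mathbb EX=0$, we may replace $f$ by $1-f$ if necessary and assume that $F:=\mathbb Ef=\Phi(-x)$ with $0\le x\le R$. Replacing $f$ by $(1-\gamma)f+\gamma F$ preserves $F$ and multiplies $\mathbb E[fX]$ by $1-\gamma$. Letting $\gamma\downarrow0$, we see that it suffices to treat $f$ bounded away from zero.

Decompose

$$X=\langle m,Z\rangle+N,\qquad N=\sum_s\eta_s\big(M_s-1-\eta_s\langle c_s,Z\rangle\big).$$

**The linear term.** With $W$ from Lemma 3.2, we have $\mathbb E[f\langle m,Z\rangle]=\mathbb E[fW]$. Among $[0,1]$-valued variables of mean $F$, this expectation is maximised and minimised by indicators of tails of $W$. As $W\sim\mathcal N(0,a^2S^2)$,

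$$|\mathbb E[f\langle m,Z\rangle]|\le aS\phi(x). \tag{10}$$

**The remainder.** On the space of Lemma A.1, we have $\mathbb E[fN]=F\,\tilde{\mathbb E}N$. Define

$$\tilde M_s=\exp\big(\eta_s\langle c_s,\tilde Z\rangle-\tfrac12\|c_s\|^2\big),\qquad D_s=\eta_s\langle c_s,Z-\tilde Z\rangle.$$

Since $M_s=\tilde M_se^{D_s}$,

$$M_s-1-\eta_s\langle c_s,Z\rangle=\big(\tilde M_s-1-\eta_s\langle c_s,\tilde Z\rangle\big)+\big(e^{D_s}-1-D_s\big)+(\tilde M_s-1)(e^{D_s}-1). \tag{11}$$

Both $\eta_s$ and $c_s$ are $\mathcal F_s$-measurable, and the first $s-1$ rows of $c_s$ vanish. Given $\mathcal F_s$, the variable $\langle c_s,\tilde Z\rangle$ is therefore centred normal with variance $\|c_s\|^2\le a^2$. The first term of (11) has conditional mean zero, so it contributes nothing to $\tilde{\mathbb E}N$. Moreover,

$$\tilde{\mathbb E}(\tilde M_s-1)^2\le e^{a^2}-1. \tag{12}$$

For the other two terms, we use bounds that hold for every realisation of the gradients. For all real $\xi_1,\dots,\xi_T$, the definition of $S$ and Lemma 2.4 give

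$$\Big\|\sum_s\xi_sc_s\Big\|\le aS\max_s|\xi_s|,\qquad \Big\|\sum_s\xi_sc_s\Big\|\le a\Big(\sum_s\lambda_s\xi_s^2\Big)^{1/2}.$$

Apply the first with $\xi_s=\pm1$ and the second with $\xi_s=\pm|\tilde M_s-1|$, using the signs of $\langle c_s,Z-\tilde Z\rangle$. Since $\|Z-\tilde Z\|\le\rho$, we obtain

$$\sum_s|D_s|\le aS\rho,\qquad \sum_s|\tilde M_s-1|\,|D_s|\le a\rho\Big(\sum_s\lambda_s(\tilde M_s-1)^2\Big)^{1/2}. \tag{13}$$

Also $|D_s|\le a\rho$, so comparing power series gives

$$|e^{D_s}-1-D_s|\le\frac{|D_s|}{a\rho}(e^{a\rho}-1-a\rho),\qquad |e^{D_s}-1|\le\frac{|D_s|}{a\rho}(e^{a\rho}-1).$$

Insert these into (11) and sum over $s$ using (13). Then Cauchy–Schwarz, (12) and $\sum_s\lambda_s\le\frac\pi2S^2$ yield

$$|\tilde{\mathbb E}N|\le S\,\tilde{\mathbb E}(e^{a\rho}-1-a\rho)+S\sqrt{\tfrac\pi2\,(e^{a^2}-1)}\;\big(\tilde{\mathbb E}(e^{a\rho}-1)^2\big)^{1/2}. \tag{14}$$

**The constants.** Let $h=\phi(x)/\Phi(-x)$. The standard Mills ratio bounds give $x\le h\le x+1$. By the definition of $y$,

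$$y^2=x^2+\ln(2\pi h^2)\le x^2+2x+\ln(2\pi)\le(x+2)^2.$$

Hence $\kappa+1\le x/2+2+\sqrt{4/3}<K$, and Lemma A.2 applies. We also have $\sqrt{e^{a^2}-1}\le a/(1-a)$ and $(1-a)(1-a\kappa)\ge1-aK$. Thus (14) gives

$$|\tilde{\mathbb E}N|\le\frac{a^2S}{1-aK}\Big(\frac{y^2}2+\sqrt{\frac\pi2}\,y\Big).$$

Use $x\le h$ and $\ln t\le t/e$, first with $t=\sqrt{2\pi}\,h$ and then with $t=2\pi h^2$:

$$\frac{y^2}{2h}\le\frac x2+\frac{\sqrt{2\pi}}e<\frac x2+0.93,\qquad \sqrt{\frac\pi2}\,\frac yh\le\sqrt{\frac\pi2\Big(1+\frac{2\pi}e\Big)}<2.29.$$

Therefore $y^2/2+\sqrt{\pi/2}\,y\le Kh$. Combining this with (10) and $Fh=\phi(x)$ gives

$$|\mathbb E[fX]|\le aS\phi(x)\Big(1+\frac{aK}{1-aK}\Big)=\frac{S}{\sigma-K}\,\phi(x).\qquad∎$$

### A.3 Proof of Theorem 6.2

By scaling, take $\Delta=1$. Write $\sigma_0=qS/\mu\ge1$ and $J=\|\Gamma\|^2/S^2+q\Omega$. We must show that $|\sigma(q,C)^2-\sigma_0^2|\le K_*J$.

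If $\sigma(q,C)\le\sigma_0$, then Lemma 5.2 gives

$$\sigma_0^2-\sigma(q,C)^2\le2\sigma_0K_-\Omega/S=2K_-q\Omega/\mu\le2K_-J/\mu.$$

It remains to prove the upper bound. By Lemma 6.1, we may take $d=1$ and $c_s=aCe_s$, where $a=1/\sigma\le1$. The entries of $\Gamma$ lie in $[0,1]$, so $\|\Gamma\|^2\le S^2$.

**Decomposing $X$.** Condition on $b$. Write $Z=\zeta v+Z^\perp$ and $c_s=a\omega_sv+c_s^\perp$, with $Z^\perp$ and $c_s^\perp$ orthogonal to $v$. Then $\sum_sc_s^\perp=0$. The Gram matrix $\Gamma^\perp$ of the vectors $c_s^\perp$ satisfies $0\preceq\Gamma^\perp\preceq a^2\Gamma$. Hence $\|\Gamma^\perp\|\le a^2\|\Gamma\|$ and $|\Gamma^\perp_{sr}|\le1$. Set

$$M_s^\perp=\exp\big(\eta_s\langle c_s^\perp,Z^\perp\rangle-\tfrac12\|c_s^\perp\|^2\big),\qquad X_0=\sum_s\eta_s(M_s^\perp-1),\qquad X_1=a\sum_s\omega_sM_s^\perp.$$

These variables are independent of $\zeta\sim\mathcal N(0,1)$. With $x_s=\eta_sa\omega_s\in[-1,1]$,

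$$X-X_0-X_1\zeta=\sum_s\eta_sM_s^\perp\big(e^{x_s\zeta-x_s^2/2}-1-x_s\zeta\big).$$

The bracket has second moment $e^{x_s^2}-1-x_s^2\le x_s^4$, and $\mathbb EM_s^\perp=1$. Hence

$$\mathbb E|X-X_0-X_1\zeta|\le a^2\Omega. \tag{15}$$

Next, $\mathbb EX_0=0$, $\mathbb EX_1=aS$ and $\operatorname{Cov}(M_s^\perp,M_r^\perp)=\exp(\eta_s\eta_r\Gamma^\perp_{sr})-1$. For $|t|\le1$, we have $|e^t-1-t|\le t^2$ and $|e^t-1|\le2|t|$. Since $\sum_{s,r}\Gamma^\perp_{sr}=0$, it follows that

$$\mathbb EX_0^2\le\|\Gamma^\perp\|^2\le a^4\|\Gamma\|^2,\qquad \operatorname{Var}X_1\le2a^2\Omega\|\Gamma^\perp\|\le2a^4\Omega S. \tag{16}$$

**Averaging over $\zeta$.** Let $R$ be as in Lemma 3.4, and let $|\theta|\le R$. Define $\Psi(u_0,u_1)=\mathbb E(u_0+u_1\zeta+\theta)_+$. This function is Lipschitz on $\mathbb R^2$. Its second derivatives are bounded on the ball of radius $1/2$ around $u^*=(0,1)$, uniformly in $|\theta|\le R$. So there is a constant $c=c(R)$ such that, for all $u\in\mathbb R^2$,

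$$\Psi(u)\le\Psi(u^*)+\langle\nabla\Psi(u^*),u-u^*\rangle+c\|u-u^*\|^2.$$

Here $\Psi(u^*)=\phi(\theta)+\theta\Phi(\theta)$. Substitute $u=(X_0,X_1)/(aS)$, which has mean $u^*$. By (15) and (16),

$$\mathbb E(X+aS\theta)_+\le aS\big(\phi(\theta)+\theta\Phi(\theta)\big)+c\,a^3\|\Gamma\|^2/S+(2c+1)a^2\Omega.$$

The right side does not depend on $b$, so the bound also holds unconditionally. If $f\in[0,1]$ has mean $\Phi(\theta)$, then

$$\mathbb E[fX]\le\mathbb E(X+aS\theta)_+-aS\theta\Phi(\theta)\le\phi(\theta)\Big(aS+K_1\big(a^3\|\Gamma\|^2/S+a^2\Omega\big)\Big), \tag{17}$$

where $K_1=(2c+1)/\phi(R)$.

**Choosing the noise.** Let $K_2=2K_1\max\{1,1/\mu\}$ and $\sigma^2=\sigma_0^2+K_2J$. Then $a\le1$ and

$$qaS=\mu\sqrt{1-K_2a^2J}\le\mu-\tfrac12\mu K_2a^2J.$$

Since $qaS\le\mu$, we also have

$$qK_1\big(a^3\|\Gamma\|^2/S+a^2\Omega\big)\le K_1\max\{\mu,1\}\,a^2J=\tfrac12\mu K_2a^2J.$$

The right side of (17) is therefore at most $(\mu/q)\phi(\theta)$. By Lemmas 3.4, 6.1 and 3.1, $\sigma$ is admissible. The theorem follows with $K_*=\max\{K_2,\,2K_-/\mu\}$. ∎
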